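# Best and Worst Control Domains for the Schiela–Ulbrich Preconditioner in Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the preconditioner of Schiela and Ulbrich for parabolic tracking problems with a time-independent control domain $\omega$, a Lipschitz diffusion coefficient and exact PDE solves. Ulbrich bounded the condition number $\kappa$ by $O(\alpha^{-1/2})$ in general and by $O(\alpha^{-1/4})$ for regular sets, where $\alpha$ is the regularization parameter. We prove, in any space dimension, that $\kappa\ge c\alpha^{-1/4}$ for every measurable $\omega$ that contains one given ball and avoids another. We then determine, up to constant factors, the largest $\kappa$ over connected unions of dyadic cells of side $h$ in the unit square that have diameter at least $1/2$. It has three regimes, which join Ulbrich's two bounds. At $h=\alpha^{1/4}$ it is of order $\alpha^{-\theta}$, where $\theta$ is given by the universal integral means spectrum of conformal maps and $0.265<\theta<0.322$. The exponent $\theta$ is also optimal for fixed connected control domains in the square that satisfy a measure density condition.

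## 1 Introduction

We consider the optimal control problem

$$\min_{y,u}\ \tfrac12\|y-y_d\|^2_{L^2(\Omega_T)}+\tfrac\alpha2\|u\|^2_{L^2((0,T)\times\omega)}$$

subject to

$$y_t-\nabla\cdot(\sigma\nabla y)+a_1\cdot\nabla y+a_0y=1_\omega u\quad\text{in }\Omega_T:=(0,T)\times\Omega,$$

with given initial data and homogeneous Dirichlet conditions. Our standing hypotheses are the following.

**Assumption 1** *$\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $\omega\subset\Omega$ is measurable, and $0<\alpha\le1$. Moreover, $\sigma\in W^{1,\infty}(\Omega)$, $\sigma\ge\sigma_0>0$, and $a_0$, $a_1$, $\nabla\cdot a_1$ are bounded on $\Omega_T$.*

Let $Pz=-z_t-\nabla\cdot(\sigma\nabla z+a_1z)+a_0z$ be the adjoint operator, with domain

$$\hat Z=\{z\in L^2(0,T;H_0^1(\Omega)):\ z_t,\Delta z\in L^2(\Omega_T),\ z(T)=0\}.$$

In [15, 16] the optimality system is reduced to an equation for the form $K$ below, which is preconditioned by $\hat K$:

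$$K(z)=\|Pz\|^2+\alpha^{-1}\|1_\omega z\|^2,\qquad \hat K(z)=\|Pz+\alpha^{-1/2}m1_\omega z\|^2 .$$

The measurable weight $m:\Omega\to[0,1]$ represents the coupling operator $I$ of [16, Assumption 3]. The choice analyzed there is $m=1$. The same forms arise in a semismooth Newton step with inactive set $(0,T)\times\omega$. Applying the preconditioner costs one forward and one backward solve, and the condition number is

$$\kappa=\sup_{z\ne0}\frac{K(z)}{\hat K(z)}\cdot\sup_{z\ne0}\frac{\hat K(z)}{K(z)} .$$

For $\omega=\Omega$, factorizations of this type are robust in $\alpha$, see [12]. Active sets are treated in [14, 15]. The recent preconditioner in [7] has bounds that are independent of the control domain but depend on the control cost. For the parabolic problem, Ulbrich [16, Thms. 1 and 3] proved $\kappa=O(\alpha^{-1/2})$ for arbitrary sets, and $\kappa=O(\alpha^{-1/4})$ for Lipschitz sets that admit a trace estimate for the normal derivative.

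We ask whether a favorable geometry can improve on the second bound, and how bad an irregular geometry can be. Theorem 1 shows that the rate $\alpha^{-1/4}$ cannot be improved for any control domain such that $\omega$ and $\Omega\setminus\omega$ have interior points, whatever the weight $m$.

For the second question we take $\Omega=(0,1)^2$ and $m=1$. Theorem 2 gives the exact worst-case order for connected unions of grid cells with diameter at least $1/2$. Theorem 3 treats fixed connected domains with a density condition but no boundary regularity. For these the exponent $1/2$ can be lowered to a number $\theta<0.322$. It cannot be lowered further, and $\theta>1/4$.

All results concern the continuous operators. The cell size $h$ only describes the geometry of $\omega$.

Section 2 reduces $\kappa$ to a stationary quantity, and section 3 proves the general lower bound. Section 4 provides tools from planar potential theory, which we apply to the preconditioner in section 5. Section 6 contains conclusions.

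We write $\|\cdot\|_X$ for the norm of $L^2(X)$. Norms without index are $L^2$ norms or the induced operator norms. Constants $c,C>0$, including those in $\asymp$, may depend on $\Omega$, $T$ and the coefficients. They never depend on $\alpha$, $h$ or $m$, and they depend on $\omega$ only where stated.

## 2 Reduction to a stationary problem

We set $\ell=\alpha^{1/4}$ and $V=\ell^{-2}m1_\omega$. All resolvents carry Dirichlet conditions on $\partial\Omega$.

**Lemma 1.** *Under Assumption 1,*

$$\kappa\asymp1+\ell^{-4}\|1_\omega(-\Delta+V/\sigma)^{-1}\|^2. \tag{1}$$

*If $m=1$, then $\kappa\asymp1+g(\omega,\ell)$ with*

$$g(\omega,\ell):=\|V(-\Delta+V)^{-1}\|^2,$$

*and $g(\omega,\ell')\asymp g(\omega,\ell)$ whenever $\ell'\asymp\ell$.*

*Proof.* Let $\gamma=\sup\ell^{-4}\|1_\omega z\|^2/\hat K(z)$. As in [16, Lem. 3], the triangle inequality gives $\hat K\le2K$ and $K\le(2+3\gamma)\hat K$. Clearly $\sup K/\hat K\ge\gamma$. Functions with $\|z\|=1$ and $\|Pz\|\to\infty$ show that $\sup\hat K/K\ge1$. Hence $\kappa\asymp1+\gamma$.

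Let $L=-\nabla\cdot(\sigma\nabla\,\cdot\,)+V$. Since $V\ge0$, the energy estimate bounds $\|z\|_{L^2(0,T;H^1)}$ both by $C\|Pz+Vz\|$ and by $C\|-z_t+Lz\|$, uniformly in $V$. The two operators differ by bounded terms of first and zeroth order. Therefore

$$\hat K(z)\asymp\|-z_t+Lz\|^2=\|z_t\|^2+\|Lz\|^2+\|L^{1/2}z(0)\|^2 .$$

This gives $\gamma\le C\ell^{-4}\|1_\omega L^{-1}\|^2$, and the functions $z=(T-t)v(x)$ give the reverse inequality. Next,

$$Lv=\sigma(-\Delta+V/\sigma)v-\nabla\sigma\cdot\nabla v,$$

and $\|\nabla v\|$ is bounded both by $C\|Lv\|$ and by $C\|(-\Delta+V/\sigma)v\|$. These two norms are thus equivalent, which proves (1).

Finally, let $W_1,W_2$ vanish outside $\omega$ and be comparable to $\ell^{-2}$ on $\omega$. Put $R_i=(-\Delta+W_i)^{-1}$. The energy estimate gives $\|1_\omega R_i1_\omega\|\le C\ell^2$. The identity $R_1=R_2+R_1(W_2-W_1)R_2$ and symmetry then yield $\|1_\omega R_1\|\asymp\|1_\omega R_2\|$. This proves the remaining assertions. □

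## 3 A lower bound for arbitrary control domains

The set $\omega$ may have no interface along which test functions can be built. We use instead a perturbation of Almgren's frequency function [1]. For its use in singularly perturbed problems, see [3].

**Theorem 1.** *Let Assumption 1 hold and let $B',B''\subset\Omega$ be disjoint open balls. There is $c>0$ such that*

$$\kappa\ge c\,\alpha^{-1/4}$$

*for all $\alpha\in(0,1]$, all measurable $\omega$ with $B'\subset\omega\subset\Omega\setminus B''$, and all weights $0\le m\le1$.*

*Proof.* Let $B_0$ be concentric with $B''$, with a quarter of its radius. Set

$$v=(-\Delta+V/\sigma)^{-1}1_{B_0}>0,\qquad \eta=\ell^{-3}\|v\|_\omega^2 .$$

By (1) it suffices to prove $\eta\ge c$.

Fix $r\in(0,1)$ and points $x_0,\dots,x_k$, depending only on $\Omega,B',B''$, such that

$$|x_{j+1}-x_j|\le2r,\quad B(x_j,4r)\subset\Omega\setminus\bar B_0,\quad B(x_0,r)\subset B'',\quad B(x_k,r)\subset B'.$$

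We have $\|\nabla v\|\le C$. Comparison with the Dirichlet problem on $B''$ gives $\|v\|_{B(x_0,r)}\ge c$.

On $B(x_j,4r)$ we have $\Delta v=Vv/\sigma$ with $0\le V\le\ell^{-2}$. Harnack's inequality and the interior gradient estimate on balls of radius $r\ell$ give $|\nabla v|\le Cv/\ell$ on $B(x_j,3r)$. Consequently,

$$\int_{B(x_j,3r)}(v+|\nabla v|)\,\Delta v\le C\eta. \tag{2}$$

For $r/2\le\rho\le3r$ and $B_\rho=B(x_j,\rho)$ define

$$H=\rho^{1-n}\int_{\partial B_\rho}v^2,\qquad E=\rho^{2-n}\int_{B_\rho}|\nabla v|^2,\qquad F=\rho^{2-n}\int_{\partial B_\rho}v\,\partial_\nu v .$$

Then $H'=2F/\rho$, and Green's formula and (2) give $E\le F\le E+C\eta$. Rellich's identity, the Cauchy–Schwarz inequality and (2) yield

$$E'=2\rho^{2-n}\int_{\partial B_\rho}(\partial_\nu v)^2-2\rho^{1-n}\int_{B_\rho}\big((x-x_j)\cdot\nabla v\big)\Delta v\ \ge\ \frac{2F^2}{\rho(H+\eta)}-C\eta .$$

For $N=E/(H+\eta)$ it follows that

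$$N'\ge\frac{2F(F-E)}{\rho(H+\eta)^2}-C\ge-C,\qquad \big(\log(H+\eta)\big)'\le C(N+1).$$

The first inequality gives $N\le C+C/H(3r)$ on $[r/2,3r]$. Integrating the second, we obtain

$$H(r/2)+\eta\ \ge\ H(3r)\exp\big(-C-C/H(3r)\big). \tag{3}$$

We claim that $\|v\|^2_{B(x_j,r)}+\eta\ge c_j$ for each $j$, with $c_j>0$ independent of $\alpha,\omega,m$. This holds for $j=0$. Assume it for $j-1$. If $\eta\ge c_{j-1}/2$, there is nothing to prove. Otherwise $\|v\|^2_{B(x_j,3r)}\ge c_{j-1}/2$. Since $H$ is nondecreasing on $(0,3r]$, we have $H(3r)\ge c\,c_{j-1}$ and $\|v\|^2_{B(x_j,r)}\ge cH(r/2)$. Now (3) proves the claim for $j$.

Since $B(x_k,r)\subset\omega$, the case $j=k$ gives $2\eta\ge c_k$. □

*Remark 1.* With an additional end-time observation, [16, Thm. 2] gives $\kappa=O(\alpha^{-1/2})$ for $m=1$. This is attained by every nonempty open $\omega$, including $\Omega$. In that setting $z(T)$ is free and $\|z(T)\|^2$ is added to both forms. For $z=e^{-(T-t)/\ell^2}w(x)$ with $0\ne w\in C_c^\infty(\omega)$, we have $\hat K(z)\le C_w$ and $K(z)\ge c_w\ell^{-2}$.

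## 4 Boundary layers in planar domains

We identify $\mathbb R^2$ with $\mathbb C$. For a bounded open set $U$, let $d_U=\operatorname{dist}(\cdot,\mathbb C\setminus U)$. Let $G_U$ denote the inverse of the Dirichlet operator $-\Delta$ on $U$, and also its kernel. Functions on $U$ are extended by zero. We need the worst-case size of

$$N_U(\varepsilon):=\|1_{\{d_U<\varepsilon\}}G_U\| .$$

If all components of $U$ are simply connected, Ancona's Hardy inequality [2] states that

$$\|w/d_U\|\le4\|\nabla w\|\quad\forall\,w\in H^1_0(U),\qquad\text{and hence}\qquad\|d_U^{-1}G_Ud_U^{-1}\|\le16. \tag{4}$$

Davies [5] derived boundary decay estimates from such inequalities. For sharp exponents we use the connection between harmonic measure and integral means, and the principle of self-similar approximation. Both go back to Carleson and Jones [4] and Makarov [10]. We prove the versions that we need.

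### 4.1 The exponent

The universal integral means spectrum is

$$\mathcal B(p)=\sup_f\ \limsup_{r\to1}\frac{\log\int_0^{2\pi}|f'(re^{i\vartheta})|^p\,d\vartheta}{-\log(1-r)},$$

where $f$ ranges over the bounded univalent functions on the unit disk. It is finite, nonnegative and convex, and $\mathcal B(0)=0$, see [13, Ch. 8]. Hence there is a unique $\tau\in(0,1]$ with

$$\tau+\mathcal B(-\tau)=1.\qquad\text{We set}\quad s=1+\frac\tau2,\quad\theta=\frac{2-\tau}4. \tag{5}$$

Convexity gives $1-\tau\le\tau\mathcal B(-1)$. The distortion bound $|f'(z)|\ge c_f(1-|z|)$ gives $\mathcal B(-1)\le\mathcal B(-\tau)+1-\tau=2(1-\tau)$. It is known that $0.127\le\mathcal B(-1)\le0.403$, see [9] and [8]. Therefore

$$0.712<\tau<0.937,\qquad0.265<\theta<0.322.$$

The bound $\mathcal B(-1)<1/4$ of the preprint [11] gives $\theta<0.3$. We do not use it.

**Lemma 2.** *For a bounded simply connected domain $U$ and $y\in U$, let*

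$$I_p(U,y)=\int_UG_U(x,y)^2\,d_U(x)^{-2-p}\,dx .$$

*If $0<p<\tau$, then $I_p$ is always finite. If $\tau<p<1$, then it is infinite for some $U$ and $y$.*

*Proof.* Let $f$ map the unit disk conformally onto $U$ with $f(0)=y$. By Koebe's theorem, $d_U(f(z))\asymp(1-|z|)|f'(z)|$. Hence $I_p$ is finite if and only if

$$\int_{1/2}^1(1-r)^{-p}M(r)\,dr<\infty,\qquad M(r)=\int_0^{2\pi}|f'(re^{i\vartheta})|^{-p}\,d\vartheta .$$

This holds if $p+\mathcal B(-p)<1$. Conversely, $M$ is nondecreasing, so finiteness implies $M(r)=O((1-r)^{p-1})$. If $p+\mathcal B(-p)>1$, this fails for some $f$. □

### 4.2 A self-similar control domain

We call an open set $\omega$ *thick* if $|\omega\cap B(x,r)|\ge c_\omega r^2$ for all $x\in\omega$ and $0<r\le1$, with some $c_\omega>0$.

Let $\Sigma_0$ be the class of univalent maps $\psi(z)=z+O(1/z)$ on $\{|z|>1\}$. The set $E_0$ omitted by $\psi$ is a continuum in $\bar B(0,2)$, see [13]. The maximum principle then gives $|\psi(z)-z|\le3/|z|$. We define

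$$J(\psi,\varepsilon)=\varepsilon^{-2}\int_{0<\operatorname{dist}(x,E_0)<\varepsilon}\big(\log|\psi^{-1}(x)|\big)^2dx .$$

For maps $S_j$ and a word $\mathbf j=(j_1,\dots,j_k)$ of length $|\mathbf j|=k$, we write $S_{\mathbf j}=S_{j_1}\circ\dots\circ S_{j_k}$.

**Lemma 3.** *There is an absolute constant $c_1>0$ with the following property. Let $\psi\in\Sigma_0$ and $0<\varepsilon\le1/10$. Then there are a connected thick set $\omega$ with $\bar\omega\subset B(0,21)\cap\{\operatorname{Re}x>-5/2\}$, and finitely many similarities $S_j$ of ratio $\rho=\varepsilon/20$, such that for all $k\ge1$:*

1. *The disks $S_{\mathbf j}B(0,21)$, $|\mathbf j|=k$, are disjoint and lie in $B(0,7)$. Moreover, $S_{\mathbf j}B(20,\varepsilon)\subset\omega$ and $S_{\mathbf j}B(-10,2)\cap\bar\omega=\emptyset$.*
2. *Every nonnegative harmonic function $\varphi$ on $B(0,20)\setminus\bar\omega$ satisfies*

$$\sum_{|\mathbf j|=k}\varphi(S_{\mathbf j}(-10))^2\ge\big(c_1J(\psi,\varepsilon)\big)^k\varphi(-10)^2. \tag{6}$$

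*Proof.* All constants in Steps 1, 2 and 4 are absolute.

*Step 1: attaching a stem.* The points $x=\psi(z)$ that contribute to $J=J(\psi,\varepsilon)$ satisfy $|z|<3.1$. Replacing $\psi$ by $-\psi(-z)$ if necessary, we may assume that those with $\operatorname{Re}z\le0$ contribute at least $J/2$. Let

$$E=E_0\cup\psi((1,7])\cup[\psi(7),20],\qquad e=\operatorname{dist}(\cdot,E).$$

Then $E$ is a continuum in $\bar B(0,20)\cap\{\operatorname{Re}x\ge-2\}$.

Let $A=\{1<|z|<5\}\setminus(1,5)$, $U=\psi(A)$ and $y_0=\psi(-4)$. We have $U\subset B(0,6)\setminus E$, $|y_0+4|\le3/4$ and $e(y_0)>10\varepsilon$. By Hopf's lemma, $G_A(z,-4)\ge c\log|z|$ for $1<|z|<3.1$ and $\operatorname{Re}z\le0$. Conformal invariance gives

$$\|G_U(\cdot,y_0)\|^2_{\{e<\varepsilon\}}\ge c\varepsilon^2J. \tag{7}$$

*Step 2: choosing sites.* Let $U'$ be the component of $U\cap\{e>10\varepsilon\}$ that contains $y_0$. Let $\mu$ be its harmonic measure at $y_0$, restricted to $\Gamma=\partial U'\cap U\subset\{e=10\varepsilon\}$. Put

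$$W=B(0,20)\setminus E,\qquad q(x)=\frac{\mu(B(x,\varepsilon))}{\pi\varepsilon^2}.$$

For $x\in U$ with $e(x)<\varepsilon$, domain monotonicity and the mean value property give

$$G_U(x,y_0)=\int G_U(x,\xi)\,d\mu(\xi)\le\int G_W(x,\xi)\,d\mu(\xi)=(G_Wq)(x).$$

The complement of $W$ is connected, $d_W\le e$, and $q$ is supported in $\{e\le11\varepsilon\}$. Hence (4) and (7) yield $J\le C\varepsilon^2\|q\|^2$.

Take a maximal $\varepsilon$-separated set $\{\xi_j\}\subset\Gamma$ and put $p_j=\mu(B(\xi_j,\varepsilon))$. Then $\varepsilon^2\|q\|^2\le C\sum p_j^2$. The points split into a bounded number of $30\varepsilon$-separated families. We keep only the family with the largest sum, so that

$$\sum_jp_j^2\ge cJ. \tag{8}$$

*Step 3: the set $\omega$.* Write $\xi_j=\xi_j^*+10\varepsilon\nu_j$ with $\xi_j^*\in E$ and $|\nu_j|=1$. Define

$$S_j(x)=\xi_j^*+2\varepsilon\nu_j-\rho\nu_jx,\qquad\omega_0=\{e<\varepsilon\},\qquad\omega=\bigcup_{|\mathbf j|\ge0}S_{\mathbf j}\omega_0 .$$

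We have $S_jB(0,21)\subset B(\xi_j,10\varepsilon)\cap\{e<4\varepsilon\}$. Thus these disks are disjoint and lie in $B(0,7)$, and $\bar\omega\subset\{e\le4\varepsilon\}$. This gives the stated location of $\bar\omega$. Since $B(20,\varepsilon)\subset\omega_0$ and $S_j(20)\in\partial\omega_0$, the set $S_j\omega_0$ meets $\omega_0$. Hence $\omega$ is connected.

Next, $S_j(-160)=\xi_j$. The disk $S_jB(-160,180)=B(\xi_j,9\varepsilon)$ meets neither $\omega_0$ nor $S_i\omega$ for $i\ne j$. Therefore

$$S_j\big(B(-160,180)\setminus\bar\omega\big)\subset B(0,20)\setminus\bar\omega. \tag{9}$$

As $B(0,20)\subset B(-160,180)$, assertion 1 follows by induction.

To see that $\omega$ is thick, let $x\in S_{\mathbf j}\omega_0$ with $|\mathbf j|=k$. This set is a union of disks of radius $\varepsilon\rho^k$, which settles the radii $r\le42\rho^k$. For larger $r\le1$, choose $i\le k$ with $42\rho^i<r\le42\rho^{i-1}$. Then $B(x,r)$ contains $S_{(j_1,\dots,j_i)}B(0,21)$, and hence a disk in $\omega$ of radius at least $\varepsilon\rho r/42$.

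*Step 4: harmonic functions.* Harnack's inequality in $B(0,20)\cap\{\operatorname{Re}x<-5/2\}$ gives $\varphi\ge c\varphi(-10)$ on $\bar B(y_0,1/4)$. On $O=B(0,20)\cap\{e>4\varepsilon\}$, the maximum principle then yields

$$\varphi\ge c\varphi(-10)\min\{1,G_O(\cdot,y_0)\}.$$

The function $G_O(\xi_j,\cdot)$ is nonnegative and superharmonic on $O\supset\bar U'$, and $B(\xi_j,6\varepsilon)\subset O$. Hence

$$G_O(\xi_j,y_0)\ge\int G_O(\xi_j,\xi)\,d\mu(\xi)\ge\frac{\log6}{2\pi}\,p_j .$$

Thus $\varphi(\xi_j)\ge cp_j\varphi(-10)$. By (9), Harnack's inequality applies to $\varphi\circ S_j$ in $B(-160,180)\cap\{\operatorname{Re}x<-5/2\}$. It gives $\varphi(S_j(-10))\ge c\varphi(\xi_j)$. Together with (8) this proves (6) for $k=1$. By (9), $\varphi\circ S_j$ is again admissible, so the general case follows by induction. □

**Lemma 4.** *(a) Let $U$ be a simply connected domain of diameter at most $1$, and let $d_U(y)\ge\delta>0$. Then*

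$$\|G_U(\cdot,y)\|^2_{\{d_U<\varepsilon\}}\le C_\delta\,\varepsilon^{2+\tau}\qquad\forall\,\varepsilon>0. \tag{10}$$

*(b) For each $p\in(\tau,1)$ there are $\psi\in\Sigma_0$ and $\varepsilon\le1/10$ with $c_1J(\psi,\varepsilon)>(\varepsilon/20)^p$.*

*Proof.* We first show that a uniform bound $J(\psi,\varepsilon)\le C\varepsilon^p$ implies (10) with $p$ in place of $\tau$. Let $f$ be the Riemann map of $U$ with $f(0)=y$ and $f'(0)=a\in[\delta,1]$. Put $\iota(x)=a/(x-y)+a'$, with $a'$ chosen so that $\psi(z)=\iota(f(1/z))$ belongs to $\Sigma_0$. Then

$$\log|\psi^{-1}(\iota(x))|=2\pi G_U(x,y),\qquad|\iota'|\ge\delta\ \text{ on }U.$$

For $\varepsilon\le\delta^2/20$, the map $\iota$ sends $U\cap\{d_U<\varepsilon\}$ into the $2\varepsilon/\delta^2$-neighborhood of $E_0$. A change of variables gives the estimate. For larger $\varepsilon$ it follows from $\|G_U(\cdot,y)\|\le C$.

If (b) failed, we would thus obtain $I_{p'}(U,y)<\infty$ for all $U,y$ and $\tau<p'<p$. This contradicts Lemma 2.

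For (a), take any $\psi$ and $\varepsilon\le1/10$, and let $\omega$ be given by Lemma 3. Let $\varphi$ be the Green function, with pole at infinity, of the unbounded component $D$ of $\mathbb C\setminus\bar\omega$, extended by zero. Then $\varphi(-10)>0$. Harnack's inequality on the disks $S_{\mathbf j}B(-10,1)$ and (6) give, for all $k$,

$$\int_{D\cap B(0,21)}\varphi^2\operatorname{dist}(\cdot,\omega)^{-2-p}\ \ge\ c\,\varphi(-10)^2\big(c_1J\rho^{-p}\big)^k .$$

An inversion about a point of $\omega$ maps $D\cup\{\infty\}$ onto a bounded simply connected domain, and it is bi-Lipschitz near $\partial D$. By Lemma 2 the integral is therefore finite for $p<\tau$. Hence $c_1J\le\rho^p$. Letting $p\uparrow\tau$ gives $J\le\varepsilon^\tau/c_1$, and (a) follows. □

### 4.3 Estimates for the Green operator

Let $\Phi(\varepsilon)=\sup N_U(\varepsilon)$, where $U$ ranges over the simply connected domains of diameter at most $1$.

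**Lemma 5.** *Let $U$ be bounded and open, and let every component of $\mathbb C\setminus U$ have diameter at least $\delta$. For $0<\varepsilon\le\delta$ and $w\in H_0^1(U)$ with $\Delta w\in L^2(U)$,*

$$\|w\|_{\{d_U<\varepsilon\}}\le C\,\Phi(\varepsilon/\delta)\big(\delta^2\|\Delta w\|_U+\|w\|_{\{d_U<3\delta\}}\big).$$

*Proof.* Take a smooth partition of unity $\chi_j$ at scale $\delta$, subordinate to open disks $B_j$ of diameter $\delta$ with bounded overlap. No component of $\mathbb C\setminus U$ lies in $B_j$. Hence all components of $U\cap B_j$ are simply connected. Since $d_{U\cap B_j}\le d_U$, scaling gives

$$\|\chi_jw\|_{\{d_U<\varepsilon\}}\le\delta^2\Phi(\varepsilon/\delta)\,\|\Delta(\chi_jw)\|_{U\cap B_j}.$$

We square and sum over the disks that meet $\{d_U<\varepsilon\}$. These lie in $\{d_U<2\delta\}$. The gradient terms are controlled by Caccioppoli's inequality

$$\delta\|\nabla w\|_{\{d_U<2\delta\}}\le C\big(\delta^2\|\Delta w\|_U+\|w\|_{\{d_U<3\delta\}}\big).\qquad\square$$

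**Lemma 6.** *We have $\Phi(\varepsilon)\asymp\varepsilon^s$ for $0<\varepsilon\le1$.*

*Proof.* Let $U$ be admissible for $\Phi$ and let $\|q\|=1$. Solve

$$-\Delta w+\delta^{-2}1_{\{d_U\ge\delta\}}w=q,\qquad w\in H_0^1(U).$$

Testing with $w$ and using (4) gives $\|w\|\le16\delta^2$, and hence $\|\Delta w\|_U\le17$. Moreover,

$$G_Uq=w+G_U\big(\delta^{-2}1_{\{d_U\ge\delta\}}w\big).$$

We estimate the first term by Lemma 5, and the second by (10) and the Cauchy–Schwarz inequality. This yields

$$\Phi(\varepsilon)\le C_0\delta^2\Phi(\varepsilon/\delta)+C_\delta\varepsilon^s\qquad(\varepsilon\le\delta),$$

with $C_0$ absolute. Fix $\delta<1$ with $C_0\delta^{2-s}\le1/2$. Since $\Phi$ is bounded, iteration proves the upper bound.

Small disks show that $\Phi(3\delta)\ge c\delta^2$. Lemma 5 with $w=G_Uq$ therefore gives

$$\Phi(\varepsilon\delta)\le C_1\Phi(\varepsilon)\Phi(3\delta)\qquad(\varepsilon\le1,\ \delta\le1/3).$$

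Suppose that $C_1\Phi(3\delta)<\delta^s$ for one $\delta$. Iteration then gives $\Phi(\varepsilon)=O(\varepsilon^{s'})$ with some $s'>s$. If $q$ is the normalized indicator function of a small disk around $y$, then $G_Uq=G_U(\cdot,y)$ outside that disk. Thus $I_p(U,y)$ would always be finite for some $p\in(\tau,1)$, contrary to Lemma 2. □

## 5 The worst case in two space dimensions

From now on $\Omega=(0,1)^2$ and $m=1$. For open $\omega\subset\Omega$ we set $D=\Omega\setminus\bar\omega$.

### 5.1 An upper estimate

As in [15, 16], we split off the Dirichlet solution on $D$. A cutoff replaces the normal trace used there.

**Lemma 7.** *Let $a(w)=\|\nabla w\|^2+\ell^{-2}\|w\|_\omega^2$. Suppose that, for some $r>0$,*

$$\|w\|^2_{\{\operatorname{dist}(\cdot,\omega)<r\}}\le C_Pr^2a(w)\qquad\forall\,w\in H_0^1(\Omega). \tag{11}$$

*Then $g(\omega,\ell)\le C\ell^{-2}r^{-2}\big(r^2+N_D(2r)\big)^2$, where $C$ depends only on $C_P$.*

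*Proof.* Let $\|q\|=1$, $v=(-\Delta+V)^{-1}q$, $v_0=G_Dq$ and $w=v-v_0$. Choose a cutoff $\chi$ with $|\nabla\chi|\le2/r$ that equals $1$ within distance $r/2$ of $\omega$ and vanishes beyond distance $r$. Then $(1-\chi)w\in H_0^1(D)$. The two equations and (11) give

$$a(w)=(q,\chi w)-(\nabla v_0,\nabla(\chi w))\le C\big(r+\|\nabla v_0\|_{\{d_D<r\}}\big)a(w)^{1/2}.$$

By Caccioppoli's inequality, $\|\nabla v_0\|_{\{d_D<r\}}\le C(r+N_D(2r)/r)$. Finally, $\|Vv\|^2=\|Vw\|^2\le\ell^{-2}a(w)$. □

If $\omega$ is connected with diameter at least $\delta_0$, then Lemmas 5 and 6, together with $\|G_D\|\le C$, give

$$N_D(\varepsilon)\le C(\delta_0)\,\varepsilon^s\qquad\forall\,\varepsilon>0. \tag{12}$$

### 5.2 Unions of grid cells

For $h=2^{-j}$, $j\ge1$, divide $\bar\Omega$ into closed square cells of side $h$. Let $\mathcal C_h$ consist of those interiors of unions of cells that are connected and have diameter at least $1/2$.

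**Theorem 2.** *Let Assumption 1 hold with $\Omega=(0,1)^2$, let $m=1$, and let $\tau$ be given by (5). Uniformly in $\alpha$ and $h$,*

$$\max_{\omega\in\mathcal C_h}\kappa\ \asymp\ \begin{cases}\alpha^{-1/4}\,h^{\tau-1},&h\ge\alpha^{1/4},\\[2pt] \alpha^{-1/2}\,(\alpha^{1/2}/h)^{\tau},&\alpha^{1/2}\le h\le\alpha^{1/4},\\[2pt] \alpha^{-1/2},&h\le\alpha^{1/2}.\end{cases} \tag{13}$$

*Proof.* The right-hand side is at least $1$. By Lemma 1 it suffices to estimate $g$.

*Step 1: upper bound for $h<\ell$.* If $h\le\ell^2$, then (11) holds with $r=1$ by the Poincaré inequality on $\Omega$. Hence $g\le C\ell^{-2}$.

Otherwise let $r=\ell^2/h\in(h,1)$. For $x\in\omega$ put $Q=x+(-2r,2r)^2$. There is a path in $\omega\cap\bar B(x,r/5)$ from $x$ to $\partial B(x,r/5)$. Its projection on one axis, say the horizontal one, has length at least $r/8$. Each vertical line through the path meets $\bar\omega\cap Q$ in length at least $h$. On the part of such a line in $Q$,

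$$\int w^2\le C\Big(r^2\int|\partial_2w|^2+\frac rh\int1_{\bar\omega}w^2\Big).$$

These lines fill a fixed fraction of $Q$, and $r/h=r^2\ell^{-2}$. The Poincaré inequality on $Q$ thus gives

$$\|w\|_Q^2\le Cr^2\big(\|\nabla w\|_Q^2+\ell^{-2}\|w\|^2_{Q\cap\omega}\big).$$

Summation over a maximal $r$-separated set of centers proves (11). Lemma 7 and (12) give $g\le C\ell^{-2}r^\tau$.

*Step 2: upper bound for $h\ge\ell$.* Now $|\omega\cap B(x,\ell)|\ge c\ell^2$ for $x\in\omega$. The Poincaré inequality on the disks $B(x,2\ell)$ gives (11) with $r=\ell$.

We repeat the proof of Lemma 5 for $D$, with the open $2\times2$ blocks around the grid vertices in place of disks. Each component of $D$ within a block is a square, a rectangle or an L-shape. On these finitely many reference polygons the Dirichlet problem is $H^{3/2+\eta}$-regular for some $\eta>0$, see [6]. The trace theorem and the Poincaré inequality therefore bound the solution on a boundary strip of width $\varepsilon$ by $C\varepsilon^{3/2}\|\Delta w\|$ in $L^2$. Scaling, summation and (12) give

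$$N_D(2\ell)\le C(\ell/h)^{3/2}\big(h^2+N_D(6h)\big)\le C(\ell/h)^{3/2}h^s .$$

Lemma 7 yields $g\le C\ell^{-1}h^{\tau-1}$.

*Step 3: reductions for the lower bound.* Put

$$R=\max\{h,\ell^2/h\},\qquad b=\min\{h,\ell\}.$$

Let $R_0\le1/2$ be a dyadic constant, to be fixed in Step 6. If $h>R_0$, the lower bound follows from Theorem 1 with $\omega=(0,\frac12)\times(0,1)$.

Let $h\le R_0$. By Lemma 1 we may change $\ell$ by a bounded factor, so that it is dyadic and at most $R_0$. If $\ell^2/h>R_0$, we replace $h$ by the larger number $\ell^2/R_0$. This shrinks $\mathcal C_h$ and changes the right-hand side of (13) by a bounded factor. We may thus assume $R\le R_0$. We have to find $\omega\in\mathcal C_h$ with $g\ge cR^{\tau-1}/b$.

*Step 4: construction.* By Lemma 6 and a translation, there are a simply connected domain $U\subset\Omega$ and a function $q\ge0$ on $U$ with

$$\|q\|=1,\qquad\|G_Uq\|_X\ge cR^s,\qquad X:=\{x\in\bar\Omega:d_U(x)<R\}. \tag{14}$$

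The set $X$ is connected and contains $\partial\Omega$. Let $\mathcal Q$ be the family of closed squares of the $R$-grid in $\bar\Omega$ that meet $X$. If $X$ contains a grid vertex, all squares at that vertex belong to $\mathcal Q$. Hence $\mathcal Q$ is connected through edges.

Let $\omega$ be the interior of the union of the frames

$$\{x\in Q:\operatorname{dist}(x,\partial Q)\le h\},\qquad Q\in\mathcal Q .$$

Then $\omega\in\mathcal C_h$. For $h\ge\ell$ the frames are full squares. For $h<\ell$ they form a net of thin wires.

Let $v=(-\Delta+V)^{-1}q\ge0$. The maximum principle on $U$ gives

$$0\le G_Uq\le v+G_U(Vv). \tag{15}$$

*Step 5: local estimates.* For $Q\in\mathcal Q$ set

$$M_Q=(bR)^{1/2}\|Vv\|_Q+R\|q\|_Q,\qquad[w]_Q^2=\|\nabla w\|_Q^2+R^{-2}\|w\|_Q^2.$$

We claim that

$$\|v\|_Q\le CRM_Q,\qquad\Big|\int_QVvw\Big|\le CM_Q[w]_Q\quad\forall\,w\in H^1(Q). \tag{16}$$

On the layer $\Lambda=\{x\in Q:\operatorname{dist}(x,\partial Q)\le b\}$, the trace theorem gives

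$$\|w\|_\Lambda\le C(bR)^{1/2}[w]_Q. \tag{17}$$

Suppose first that $h<\ell$, so that $R\ge4h$ and $\ell^2=Rh$. Then $V$ vanishes on $Q\setminus\Lambda$, and (17) proves the second estimate in (16).

For the first, choose by averaging a concentric square $Q'$ with $\partial Q'\subset\Lambda$ and $\|v\|^2_{\partial Q'}\le h^{-1}\|v\|_\Lambda^2$. Let $\varphi=G_{Q'}v\ge0$. Since $-\Delta v\le q$, Green's formula and $H^2$-regularity on a square give

$$\|v\|^2_{Q'}\le\int_{Q'}q\varphi-\int_{\partial Q'}v\,\partial_\nu\varphi\le C\big(R^2\|q\|_Q+R^{1/2}\|v\|_{\partial Q'}\big)\|v\|_{Q'} .$$

As $Q\subset Q'\cup\Lambda$ and $\|v\|_\Lambda=Rh\|Vv\|_Q$, the first estimate follows.

Now suppose that $h\ge\ell$. Then $v=\ell^2Vv$ on $Q$ and $b=\ell\le R$, which gives the first estimate. Let $\zeta=\min\{1,\operatorname{dist}(\cdot,\partial Q)/\ell\}$ on $Q$. Testing the equation for $v$ with $\zeta^2v$ yields

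$$\|\zeta\nabla v\|_Q\le C\ell\big(\|Vv\|_Q+\|q\|_Q\big).$$

Testing it with $\zeta^2w$ yields

$$\int_QVvw=\int_\Lambda(1-\zeta^2)Vvw+\int_Qq\zeta^2w-\int_Q\zeta\nabla v\cdot(\zeta\nabla w+2w\nabla\zeta).$$

Since $|\nabla\zeta|\le\ell^{-1}1_\Lambda$, the second estimate follows from (17).

*Step 6: conclusion.* Let $w=G_U(Vv)$ and $M=(bR)^{1/2}\|Vv\|+R$. The squares in $\mathcal Q$ lie in $\{d_U<3R\}$, so (4) gives $\sum_Q[w]_Q^2\le C\|\nabla w\|^2$. By (16),

$$\|\nabla w\|^2=\int Vvw\le CM\|\nabla w\|,\qquad\|v\|_X\le CRM .$$

Also $\|w\|_X\le4R\|\nabla w\|$ by (4). With (14) and (15) we arrive at

$$cR^s\le R(bR)^{1/2}\|Vv\|+R^2,$$

where $c$ is absolute. Since $s<2$, the last term can be absorbed if $R_0$ is small enough. Hence $g\ge\|Vv\|^2\ge cR^{2s-3}/b=cR^{\tau-1}/b$. □

*Remark 2.* Neither the bound on the diameter nor the restriction to $n=2$ can be dropped. Let $h=\ell$ be small, and let $\omega$ be one cell at the center of $\Omega$. For $v=(-\Delta+V)^{-1}1$ we have $v=G_\Omega1-G_\Omega(Vv)$. Since $\int V=1$ and $G_\Omega V\le C|\log\ell|$,

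$$\int Vv\ge c-C|\log\ell|\int Vv .$$

The Cauchy–Schwarz inequality gives $\kappa\ge c\alpha^{-1/2}/|\log\alpha|^2$. The function $v\sin(\pi x_3)$ gives the same bound for the rod $\omega\times(0,1)$ in the unit cube.

### 5.3 Fixed control domains

The worst sets in Theorem 2 depend on $\alpha$ and $h$. The exponent $\theta$ also governs domains that are fixed in advance.

**Theorem 3.** *Let Assumption 1 hold with $\Omega=(0,1)^2$, let $m=1$, and let $\theta$ be given by (5).*

1. *Every connected thick set $\omega\subset\Omega$ satisfies $\kappa\le C_\omega\alpha^{-\theta}$.*
2. *For every $\theta'<\theta$ there is a connected thick set $\omega\subset\Omega$ with $\kappa\ge c_\omega\alpha^{-\theta'}$ for all $\alpha\in(0,1]$.*

*Proof.* Constants may now depend on $\omega$. Thickness gives (11) with $r=\ell$, as in Step 2 above. Lemma 7 and (12) yield $g\le C\ell^{2s-4}=C\alpha^{-\theta}$.

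For assertion 2, choose $p\in(\tau,1)$ with $(2-p)/4\ge\theta'$. Take $\psi,\varepsilon$ from Lemma 4(b) and $\omega$ from Lemma 3. After a similarity, which changes $\ell$ by a constant factor, we may assume $\Omega=(-50,50)^2$. Since $\kappa\ge1$, it suffices to treat $\ell<1$.

Let $q=1_{B(-30,1)}$, $\varphi=G_Dq$ and $v=(-\Delta+V)^{-1}q$. Then $v\ge\varphi$ and $\varphi(-10)>0$, and (6) applies to $\varphi$. Choose $k$ with $\rho^k\le\ell<\rho^{k-1}$. For $|\mathbf j|=k$, we have $\Delta v=Vv$ on $S_{\mathbf j}B(0,42)$, with $0\le V\le\rho^{-2k}$. Harnack's inequality gives $v\ge c\,\varphi(S_{\mathbf j}(-10))$ on the disjoint disks $S_{\mathbf j}B(20,\varepsilon)\subset\omega$. Hence

$$\|Vv\|^2\ge c\ell^{-4}\rho^{2k}(c_1J)^k\ge c\ell^{-4}\rho^{(2+p)k}\ge c\ell^{p-2}.$$

Lemma 1 completes the proof. □

## 6 Conclusions

Under Assumption 1, the rate $\alpha^{-1/4}$ of [16, Thm. 3] is the best case. No time-independent control domain that contains a ball and avoids a ball does better, and no weight $0\le m(x)\le1$ helps.

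The regularity hypotheses of that theorem cannot be replaced by connectedness and thickness. In the square, however, these two properties already reduce the exponent $1/2$ of [16, Thm. 1] to $\theta\in(0.265,0.322)$, and this is optimal. Theorem 2 describes the full transition between the two bounds for the grid domains in $\mathcal C_h$.

The numerical value of $\theta$ depends on the integral means spectrum, which is not known explicitly. We have not treated moving inactive sets or inexact parareal solves.
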